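\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Al}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ws}{w^*}
\newcommand{\gap}{\bar F}
\newcommand{\wt}{\widetilde}
\newcommand{\Fly}{\mathrm{Fly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Private Stochastic Optimization with Large Gradient Moments\\ Away from the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
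\maketitle

\begin{abstract}
Known excess risk bounds for differentially private (DP) convex optimization with heavy-tailed gradients scale with gradient moments at the worst point of the domain. These moments can be far larger than the moments near a minimizer. We show that the excess risk is governed by a \textit{local} quantity. Let $D(t)$ be the diameter of the set of $t$-suboptimal points, and let $\Psi(t)$ be the error of the best clipped private estimate of one gradient in that set. Up to logarithms, our algorithm reaches the largest level $t$ at which $D(t)\Psi(t)\ge t$. It evaluates at most one gradient per sample, needs convexity only of the population loss, and is not told the moments, their order, or the curvature. For a broad family of profiles $D(\cdot),\Psi(\cdot)$, we prove that the same equation gives a \textit{lower bound}.

In particular, under expected smoothness, the moments in the rates of Lowy and Razaviyayn and of Asi, Liu and Tian can be replaced by moments \textit{at the minimizer alone}. For convex losses, the rest of the domain contributes only through the \textit{square} of the usual rate. For strongly convex losses, it affects only the number of samples needed before the bound applies. The privacy cost in both statements is optimal up to logarithms.
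\end{abstract}

\section{Introduction}
In differentially private stochastic convex optimization (DP SCO), we receive i.i.d.\ samples $X=(x_1,\dots,x_n)$ from an unknown distribution $\DD$ and must privately find a near-minimizer of
\[
F(w):=\E_{x\sim\DD}f(w,x)
\]
over a convex set $\WW\subset\R^d$ of diameter $D$. An algorithm $\Al$ is judged by its excess risk $\E F(\Al(X))-F^*$, where $F^*=\min_\WW F$. Under $\frac{\varepsilon^2}{2}$-zero-concentrated DP (zCDP), the cost of privacy is a function of
\[
\gamma:=\frac{\sqrt d}{\varepsilon n}.
\]

The classical bounds \cite{bftt,fkt} scale with the largest gradient norm over all $x$ and all $w$. Following \cite{wxdx,klz}, Lowy and Razaviyayn \cite{lr} replaced the maximum over $x$ by a moment, $\wt r_k:=(\E\sup_{w\in\WW}\|\nabla f(w,x)\|^k)^{1/k}$. Their main theorem gives, in linear time and up to logarithms, excess risk
\begin{equation}\label{eq:old}
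D\Big(\frac{\wt r_2}{\sqrt n}+\wt r_k\gamma^{1-1/k}\Big)
\qquad\text{and}\qquad
\frac1\mu\Big(\frac{\wt r_2^2}{n}+\wt r_k^2\gamma^{2-2/k}\Big).
\end{equation}
The first bound is for convex $F$ with a very small smoothness parameter, and the second is for $\mu$-strongly convex $F$ with constant condition number. Asi, Liu and Tian \cite{alt} later obtained the first rate for all convex sample losses, in polynomial time.

The maximum over $w$ is still present in \eqref{eq:old}. In least squares, for instance, $\wt r_k$ measures the residuals of the \textit{worst} model in $\WW$. It grows with $D$, and it stays large when the best model fits the data almost perfectly. Without privacy, it is well known that one can pay mainly for the noise at the optimum \cite{sst,gower}. This leads to two questions:
\begin{itemize}
\item Question I: Can the moments in \eqref{eq:old} be replaced by moments at or near the optimum, still in linear time?
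\item Question II: How much must a private algorithm pay for large gradients elsewhere in $\WW$?
\end{itemize}
We answer both through one fixed-point equation.

\subsection{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\Pi_C$ for projection onto the centered ball of radius $C$, and $\|Y\|_{L^k}=(\E|Y|^k)^{1/k}$. The symbols $\lesssim$ and $\mathcal O$ hide absolute constants. The set $\WW$ is convex and compact with nonempty interior (otherwise, work in its affine hull). Fix a minimizer $\ws$, and put
\[
\gap(w):=F(w)-F^*,\qquad \WW_t:=\{w\in\WW:\gap(w)\le t\},\qquad D(t):=\operatorname{diam}\WW_t .
\]
Throughout, $\varepsilon\le\sqrt d$, so that $\gamma\ge1/n$. Our standing assumption does not require the sample losses to be convex or smooth.

\begin{assumption}\label{ass:base}
$F$ is convex and $L$-Lipschitz on $\WW$. The stochastic gradient $\nabla f(w,x)$ is jointly measurable, and for each $w\in\WW$ its mean $\nabla F(w)$ exists and is a subgradient of $F$ at $w$.
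\end{assumption}
\noindent The bound $L$ may be very crude, since it affects our results only through a logarithm.

\begin{definition}[Local Tail Profile]
For an integrable random variable $Y\ge0$, let
\[
\psi(Y):=\min_{C\ge0}\Big\{C\gamma+\E(Y-C)_++\sqrt{\E[\min(Y,C)^2]/n}\Big\}.
\]
Let $\psi_w:=\psi(\|\nabla f(w,x)\|)$, where $x\sim\DD$, and let $\Psi(t):=\sup_{w\in\WW_t}\psi_w$.
\end{definition}
\noindent Up to constants, the three terms bound the privacy noise, the bias and the sampling error of the clipped mean estimator of \cite{bd}. The next assumption is used only to turn our general bound into explicit rates.

\begin{assumption}\label{ass:loc}
There are $k,j\in[2,\infty]$ and $\sigma_2,\sigma_k,B\ge0$ such that, for each $w\in\WW$, we have $\|\nabla f(w,x)\|\le Y_1+Y_2$ for some nonnegative random variables with
\[
\|Y_1\|_{L^2}\le\sigma_2,\qquad \|Y_1\|_{L^k}\le\sigma_k,\qquad \|Y_2\|_{L^j}^2\le B\,\gap(w).
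\]
\end{assumption}

\begin{example}\label{ex:cases}
Assumption~\ref{ass:loc} holds in each of the following cases.
\begin{enumerate}
\item[(a)] The moment assumption of \cite{lr,alt} holds. Take $\sigma_2=\wt r_2$, $\sigma_k=\wt r_k$ and $B=0$.
\item[(b)] Each $f(\cdot,x)$ is convex and $\beta_f$-smooth on $\R^d$. Take $Y_1=\|\nabla f(\ws,x)\|$ and $Y_2=\|\nabla f(w,x)-\nabla f(\ws,x)\|$. Co-coercivity gives $j=2$ and $B=2\beta_f$, which is the expected smoothness condition of \cite{gower}. Here $\sigma_2$ and $\sigma_k$ are moments at the single point $\ws$.
\item[(c)] $F$ is $\beta$-smooth on $\R^d$ and $\ws$ is a global minimizer. Take $Y_1=\|\nabla f(w,x)-\nabla F(w)\|$, $Y_2=\|\nabla F(w)\|$, $j=\infty$ and $B=2\beta$. Here $\sigma_2$ and $\sigma_k$ bound central moments.
\end{enumerate}
\end{example}

\noindent\textbf{Differential Privacy:} An algorithm is $\rho$-zCDP if its output distributions on any two data sets differing in one entry have order-$a$ R\'enyi divergence at most $\rho a$, for all $a>1$. Besides closure under post-processing, we use three facts from \cite{bs}.
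\begin{itemize}
\item Adding $\mathcal N(0,s^2\mathbf I)$ to a statistic of $\ell_2$-sensitivity $S$ is $\frac{S^2}{2s^2}$-zCDP.
\item Fix two data sets. If the $i$-th release has divergence at most $\rho_ia$ given any values of the earlier releases, then the whole transcript has divergence at most $a\sum_i\rho_i$.
\item On data sets differing in $N$ entries, the outputs of a $\rho$-zCDP algorithm have KL divergence at most $\rho N^2$.
\end{itemize}

\subsection{Contributions and Related Work}
\noindent\textbf{\underline{Local Excess Risk Bounds in Linear Time} (Section~\ref{sec:alg}):}
Our main result answers Question I. As in \cite{lr}, ``linear time'' refers to the number of gradient evaluations; Remark~\ref{rem:cost} discusses the other operations. In the informal statement we omit an additive term $LD/\mathrm{poly}(n)$.

\begin{theorem}[Informal, see Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}]\label{thm:informal}
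Grant Assumption~\ref{ass:base}. There is an $\frac{\varepsilon^2}{2}$-zCDP algorithm that uses at most $n$ gradient evaluations and has excess risk $\mathcal O(\Delta)$ whenever
\[
\mathrm{polylog}(n)\cdot D(t)\,\Psi(t)\le t\qquad\text{for all }t\ge\Delta .
\]
Under Assumption~\ref{ass:loc}, its excess risk is
\[
\wt{\mathcal O}\Big(D\Big(\frac{\sigma_2}{\sqrt n}+\sigma_k\gamma^{1-1/k}\Big)+BD^2\Big(\frac1n+\gamma^{2-2/j}\Big)\Big).
\]
If also $F$ is $\mu$-strongly convex and $B(\frac1n+\gamma^{2-2/j})\le\mu/\mathrm{polylog}(n)$, its excess risk is $\wt{\mathcal O}\big(\frac1\mu(\frac{\sigma_2^2}{n}+\sigma_k^2\gamma^{2-2/k})\big)$. The algorithm does not depend on $k,j,\sigma_2,\sigma_k,B$ or $\mu$.
\end{theorem}

By Example~\ref{ex:cases}(a), Theorem~\ref{thm:informal} contains both bounds in \eqref{eq:old} up to logarithms, with no condition on smoothness. Its main point is that it can be polynomially smaller than \eqref{eq:old}.

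\begin{example}[Least Squares]
Let $\WW$ be a ball, $x=(a,b)$ with $\|a\|=1$, and $f(w,x)=\frac12(\ip aw-b)^2$. Suppose $b=\ip a\ws+\zeta$, where $\zeta$ is centered, independent of $a$, and $\|\zeta\|_{L^k}\le\sigma$. Suppose also that $\|\ip ah\|_{L^k}\lesssim\|\ip ah\|_{L^2}$ for all $h$. Put $\alpha=n^{-1/2}+\gamma^{1-1/k}$. Since $\wt r_k\ge\wt r_2\ge D/2$, the convex bound in \eqref{eq:old} is at least $D^2\alpha/2$, however small $\sigma$ is. Taking $Y_1=|\zeta|$ and $Y_2=|\ip a{w-\ws}|$, our bound is $\wt{\mathcal O}(\sigma D\alpha+D^2\alpha^2)$.
\end{example}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
&Convex excess risk&Gradient evaluations&Further conditions\\
\midrule
\cite{lr}&$\wt r_kD\alpha$&$n$&$F$ is $\beta$-smooth, $\beta\lesssim\wt r_k\alpha/D$\\
\cite{alt}&$\wt r_kD\alpha$&polynomial&every $f(\cdot,x)$ is convex\\
Corollary~\ref{cor:rates}&$\sigma_kD\alpha+BD^2\alpha^2$&$n$&none\\
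\bottomrule
\end{tabular}
\caption{Bounds for $j=k$, with $\alpha=n^{-1/2}+\gamma^{1-1/k}$ and logarithms omitted. The choice $(\sigma_k,B)=(\wt r_k,0)$ is always allowed.}
\end{table}

The heavy-tailed DP SCO bounds of \cite{wxdx,klz,lr,alt,zhao}, and the recent pure DP bound of \cite{lowy}, all use moments over the whole domain. The closest earlier work on local bounds is by Asi, Chadha, Cheng and Duchi \cite{accd}. They shrink the Lipschitz parameter along with the domain, for uniformly Lipschitz and smooth convex losses that satisfy a growth condition and interpolate exactly ($\nabla f(\ws,x)=0$). Without growth, they ask whether the non-private term can be improved from $1/\sqrt n$ to $1/n$. Example~\ref{ex:cases}(b) with $\sigma_2=\sigma_k=0$ gives $\wt{\mathcal O}(\beta_fD^2(1/n+\gamma))$, which is a positive answer for zCDP up to logarithms. For linear regression, adaptive clipping is known to give errors that scale with the label noise \cite{vtj,ljkos}. Adaptation to growth for uniformly Lipschitz losses is due to \cite{ald}. Describing a rate by a fixed point is familiar from local Rademacher complexity \cite{bbm}.

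\medskip
\noindent\textbf{\underline{Matching Lower Bounds} (Section~\ref{sec:lower}):}
For regular profiles, we show that every private algorithm has worst-case excess risk $\Omega(t)$ if $D(t)\Psi(t)$ is allowed to be as large as $8t$. In particular, the term $BD^2\gamma^{2-2/j}$ is necessary. For strongly convex losses, no nontrivial guarantee is possible unless $B\gamma^{2-2/j}\lesssim\mu$. This answers Question II.

\section{Private Heavy-Tailed Line Search Building Blocks}\label{sec:blocks}
We first fix the parameters used in all of our algorithms. Let $\ell\ge\max\{32,\log_2n\}$ be an integer, and let
\[
\Lambda:=c_0\ell^8,\qquad m:=\text{the largest power of two not exceeding }n/(15\ell^4).
\]
Here $c_0$ is a sufficiently large absolute constant. In our proofs, hidden constants do not depend on $c_0$.

\begin{definition}\label{def:adm}
A level $\Delta\ge2^{-\ell}LD$ is \emph{admissible} if $\Lambda D(t)\Psi(t)\le t$ for all $t\ge\Delta$.
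\end{definition}

The subroutines are run only when $\Lambda\gamma\le1$, and we assume this in all statements about them. In that case $n\ge\Lambda$ and
\begin{equation}\label{eq:m}
m\ge\frac n{30\ell^4}\ge\frac{c_0\ell^4}{30}.
\end{equation}

\begin{lemma}\label{lem:psi}
Let $Y,Y_1,Y_2\ge0$ be integrable.
\begin{enumerate}
\item[(a)] $\min(1,\gamma)\,\E Y\le\psi(Y)\le\E Y$.
\item[(b)] $\psi(Y)\le2\|Y\|_{L^k}\gamma^{1-1/k}+\|Y\|_{L^2}/\sqrt n$ for all $k\in[2,\infty]$.
\item[(c)] If $Y\le Y_1+Y_2$, then $\psi(Y)\le2\psi(Y_1)+2\psi(Y_2)$.
\item[(d)] If $\omega\ge2\psi(Y)$ and $C=\omega/\gamma$, then $C\le n\omega$, $\E(Y-C)_+\le\omega$ and $\E[\min(Y,C)^2]\le n\omega^2$.
\end{enumerate}
\end{lemma}

Since $\Psi$ is unknown, we will try many clip thresholds, and most will be wrong. We therefore need a way to compare two points that uses no threshold. Algorithm~\ref{alg:sign} tests the sign of a directional derivative by counting how many trimmed sums are positive. Privatizing such a count is in the spirit of the inverse sensitivity mechanism \cite{ad}.

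\begin{algorithm}[ht]
\caption{$\texttt{Sign}(z,e)$}\label{alg:sign}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $z\in\WW$, unit vector $e$, new batch $x_1,\dots,x_m$. Set $h=\lceil10\ell n\gamma\rceil$.
\STATE Sort the numbers $y_i=\ip{\nabla f(z,x_i)}e$ as $y_{(1)}\le\dots\le y_{(m)}$.
\STATE For $0\le i\le4h$, let $S_i=y_{(i+1)}+\dots+y_{(i+m-4h)}$. Let $Q=\#\{i:S_i>0\}$.
\STATE \textbf{Output:} $+$ if $Q+\mathcal N(0,\varepsilon^{-2})>2h$, and $-$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sign}
Algorithm~\ref{alg:sign} is $\frac{\varepsilon^2}2$-zCDP. There is an absolute constant $c_1$ such that, if $|\ip{\nabla F(z)}e|>c_1\ell^5\psi_z$, then it returns the sign of $\ip{\nabla F(z)}e$ with probability at least $1-e^{-3\ell}$.
\end{lemma}

Define $\texttt{LineSearch}(w,w')$ as follows. If $w=w'$, return $w$. Otherwise, set $e=(w'-w)/\|w'-w\|$ and $(z,z')=(w,w')$. Then repeat $2\ell$ times: run $\texttt{Sign}(\frac{z+z'}2,e)$ on a new batch, and move $z'$ to the midpoint if the answer is $+$, or move $z$ to the midpoint if it is $-$. Return $z$.

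\begin{lemma}\label{lem:line}
Let $\Delta$ be admissible and $\lambda:=1+\frac1{20\ell^3}$. For any $w,w'\in\WW$, with probability at least $1-2\ell e^{-3\ell}$, the output $z$ of $\texttt{LineSearch}(w,w')$ satisfies
\[
\gap(z)\le\lambda\max\big\{\Delta,\ \min\{\gap(w),\gap(w')\}\big\}.
\]
\end{lemma}
\noindent The proofs for this section are in Appendix~\ref{app:blocks}.

\section{Excess Risk Lower Bounds under Local Moment Conditions}\label{sec:lower}
Call a pair of nondecreasing functions $\bar D,\bar\Psi:(0,\infty)\to(0,\infty)$ \textit{regular} if, for some $q\in[1,2]$, both $\bar D(t)/t^{1/q}$ and $\bar\Psi(t)/t^{1-1/q}$ are nonincreasing. For example, $\bar\Psi(t)=a+b\sqrt t$ forms a regular pair with a constant $\bar D$, and also with $\bar D(t)=\sqrt{8t/\mu}$.

\begin{theorem}\label{thm:lower}
Let $\gamma\le1$, let $(\bar D,\bar\Psi)$ be regular, and suppose $\bar D(t_0)\bar\Psi(t_0)\ge8t_0$. There are a ball $\WW$ of diameter $\bar D(t_0)$, a loss $f$ that is convex in $w$, and a finite family of distributions such that:
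\begin{enumerate}
\item For each distribution, all $t>0$ and all $k\in[1,\infty]$,
\[
D(t)\le\bar D(t),\qquad\Psi(t)\le\bar\Psi(t),\qquad \gamma^{1-1/k}\sup_{w\in\WW_t}\big\|\,\|\nabla f(w,x)\|\,\big\|_{L^k}\le\bar\Psi(t).
\]
\item Every $\frac{\varepsilon^2}2$-zCDP algorithm has excess risk at least $t_0/3072$ on one of the distributions.
\end{enumerate}
\end{theorem}

For a regular pair, $\bar D(t)\bar\Psi(t)/t$ is nonincreasing. The lower bound applies until this ratio falls below $8$, and our upper bound applies once it falls below $1/\Lambda$. The two conditions thus differ by a polylogarithmic factor.

\begin{corollary}\label{cor:lower}
Let $\gamma\le1$, $B,D>0$ and $j\in[2,\infty]$. Consider convex quadratic losses on a ball of diameter $D$ that satisfy Assumption~\ref{ass:loc} with $\sigma_2=\sigma_k=0$. Every $\frac{\varepsilon^2}2$-zCDP algorithm has worst-case excess risk $\Omega(BD^2\gamma^{2-2/j})$. If $B\gamma^{2-2/j}\ge8\mu$, then its worst-case excess risk over instances with $\mu$-strongly convex $F$ is $\Omega(\mu D^2)$.
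\end{corollary}

The terms of Theorem~\ref{thm:informal} that involve $\sigma_2$ and $\sigma_k$ are already necessary when $B=0$ and $\sigma_2=\sigma_k$, by \cite{lr}. Our proof, in Appendix~\ref{app:lower}, uses the packing method of \cite{bd,klz}, in which only a small fraction of the samples is informative. A related pure DP lower bound for smooth interpolation problems appears in \cite{accd}.

\section{Linear-Time Algorithm with Local Excess Risk Bounds}\label{sec:alg}
\subsection{Noisy Clipped Momentum Inside a Sublevel Set}
A clip threshold chosen for $\WW_t$ can cause a large bias outside $\WW_t$. Hence it is not enough to control the average of the iterates. We need \textit{every} query to stay in a sublevel set that we do not know and cannot project onto, even though the privacy noise points in all directions. We get this from conservation of energy.

Let $\Fly_\theta(w,u)$ be the position and velocity at time $\theta$ of a particle that starts at $w\in\WW$ with velocity $u$, moves in straight lines, and reflects elastically at the boundary of $\WW$. This map preserves speed and Lebesgue measure (Lemma~\ref{lem:fly}). The \textit{dyadic intervals} of $[m]$ are the sets $\{(a-1)2^b+1,\dots,a2^b\}\subseteq[m]$. Each $s\in[m]$ lies in $K:=1+\log_2m\le\ell$ of them.

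\begin{algorithm}[ht]
\caption{$\texttt{Descend}(w,t,R)$}\label{alg:descend}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $w\in\WW$, level $t$, diameter guess $R$, new batch $x_1,\dots,x_m$.
\STATE Set $\omega=\frac{12t}{\Lambda R}$, \ $C=\frac\omega\gamma$, \ $\eta=\frac{10^4R^2}{tm^2}$, \ $\tau=\frac{4\eta C^2\ell^3}{\varepsilon^2}$.
\STATE Draw $y$ uniformly from $\WW$ and set $w_0=w+4^{-\ell}(y-w)$.
\STATE For each dyadic interval $I$, draw $\xi_I\sim\mathcal N(0,\eta\tau\mathbf I_d)$ and set $v_I=\xi_I$.
\FOR{$s\in[m]$}
\STATE Set $u_s=\sum_{I\ni s}v_I$. Draw $\theta_s\sim\mathrm{Exp}(1)$ and set $(w_s,u_s')=\Fly_{\theta_s}(w_{s-1},u_s)$.
\STATE Set $g_s=\Pi_C(\nabla f(w_s,x_s))$.
\STATE For each $I\ni s$, update $v_I\gets v_I+(u_s'-u_s)/K-\eta g_s$.
\ENDFOR
\STATE \textbf{Output:} $\frac1m\sum_{s=1}^mw_s$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:descend} rests on three ideas.
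\begin{enumerate}
\item \textit{The privacy noise is an initial velocity.} There is one momentum vector for each dyadic interval, and it starts from a Gaussian value. The trajectory is then a function of the releases of a binary tree mechanism \cite{dnpr,css}. Tree aggregation has been combined with momentum before, for smooth sample losses \cite{cgt}.
\item \textit{The noise cannot push the iterates far uphill.} Each step preserves volume, and a volume-preserving map cannot remove much energy from Gaussian velocities. We prove this by the change of variables behind Jarzynski's identity \cite{jar}. Exponential step lengths, an idea from \cite{zc}, let us track the change in $F$ without smoothness.
\item \textit{Averaging makes progress.} We track the inner product of momentum and displacement, as in the virial theorem. This argument is used for exact Hamiltonian dynamics in \cite{wsf}.
\end{enumerate}

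\begin{proposition}\label{prop:descend}
For any inputs $w,t,R$, Algorithm~\ref{alg:descend} is $\frac{\varepsilon^2}2$-zCDP. Suppose that $\Delta$ is admissible, $t\ge\Delta$, $\gap(w)\le t$, and $D(3t)\le R\le2D(3t)$. Then, with probability at least $1-e^{-3\ell}$,
\[
\max_{0\le s\le m}\gap(w_s)\le\Big(1+\frac1{4\ell}\Big)t
\qquad\text{and}\qquad
\gap\Big(\frac1m\sum_{s=1}^mw_s\Big)\le\Big(1-\frac1{3\ell}\Big)t .
\]
\end{proposition}
\noindent The proof is in Appendix~\ref{app:descend}.

\subsection{The Full Algorithm}
Algorithm~\ref{alg:main} lowers the level $t$ on a fixed schedule and tries every diameter guess at each level. The line search keeps the progress made by a correct guess. It also limits the harm done by wrong guesses, including those made after $t$ has dropped below every admissible level.

\begin{algorithm}[ht]
\caption{Locally Clipped Momentum for Heavy-Tailed DP SCO}\label{alg:main}
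\begin{algorithmic}[1]
\STATE \textbf{Input:} Data $X$, domain $\WW$, and $\varepsilon,L,\ell$. Fix any $z_0\in\WW$.
\STATE If $\Lambda\gamma>1$, output $z_0$. Otherwise, split $X$ into disjoint batches of size $m$.
\FOR{$i=0,\dots,6\ell^2-1$}
\STATE Set $t_i=(1-\frac1{6\ell})^iLD$ and $z=z_i$.
\FOR{$R\in\{D,D/2,\dots,D/2^\ell\}$}
\STATE $z\gets\texttt{LineSearch}\big(z,\texttt{Descend}(z_i,t_i,R)\big)$, using the next $2\ell+1$ batches.
\ENDFOR
\STATE Set $z_{i+1}=z$.
\ENDFOR
\STATE \textbf{Output:} $z_{6\ell^2}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} is $\frac{\varepsilon^2}2$-zCDP and evaluates at most one gradient per sample. Grant Assumption~\ref{ass:base} and let $\Delta$ be admissible. Then the output $\hat w$ satisfies $\gap(\hat w)\le2\Delta$ with probability at least $1-2^{-\ell}$, and
\[
\E F(\hat w)-F^*\le3\Delta .
\]
\end{theorem}
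\begin{proof}
Suppose first that $\Lambda\gamma>1$, so that the data are not used. If some $w$ had $t:=\gap(w)>\Delta$, then convexity and Lemma~\ref{lem:psi}(a) would give
\[
t\le\|\nabla F(w)\|D(t)\le\max(1,1/\gamma)\,\Psi(t)D(t)\le\max(1,1/\gamma)\,t/\Lambda<t .
\]
Hence $\gap\le\Delta$ on all of $\WW$, and we are done. From now on, let $\Lambda\gamma\le1$.

\textbf{Privacy and gradient complexity:} The algorithm needs $6\ell^2(\ell+1)(2\ell+1)\le15\ell^4$ batches, so there are enough samples. Each batch is assigned in advance to one call of \texttt{Descend} or \texttt{Sign}. The other inputs of that call depend only on earlier outputs. Privacy follows from Lemma~\ref{lem:sign}, Proposition~\ref{prop:descend} and composition.

\textbf{Excess risk:} Every call uses new samples. With probability at least $1-15\ell^4e^{-3\ell}\ge1-2^{-\ell}$, the conclusions of Lemma~\ref{lem:line} and Proposition~\ref{prop:descend} hold in every call that meets their hypotheses. On this event, we show by induction that
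\[
\gap(z_i)\le\max\{t_i,\Delta_i\},\qquad\text{where }\Delta_i:=\lambda^{i(\ell+1)}\Delta .
\]
This is clear for $i=0$. If $t_i\le\Delta_i$, then $\ell+1$ applications of Lemma~\ref{lem:line} give $\gap(z_{i+1})\le\Delta_{i+1}$.

Otherwise, $t_i\ge\Delta$ and $\gap(z_i)\le t_i$. The set $\ws+2^{-\ell}(\WW-\ws)$ lies in $\WW_\Delta$, so $2^{-\ell}D\le D(3t_i)\le D$. Hence some guess $R$ lies in $[D(3t_i),2D(3t_i)]$. For that guess, \texttt{Descend} returns a point with $\gap\le(1-\frac1{3\ell})t_i$. By Lemma~\ref{lem:line} and $\lambda^{\ell+1}\le1+\frac1{6\ell}$,
\[
\gap(z_{i+1})\le\lambda^{\ell+1}\max\Big\{\Delta,\Big(1-\frac1{3\ell}\Big)t_i\Big\}\le\max\{\Delta_{i+1},t_{i+1}\}.
\]
This completes the induction. At the last stage, $t_{6\ell^2}\le e^{-\ell}LD\le\Delta$ and $\Delta_{6\ell^2}\le\lambda^{7\ell^3}\Delta\le2\Delta$. The failure event adds at most $2^{-\ell}LD\le\Delta$ to the expectation.
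\end{proof}

\begin{remark}[Other Operations]\label{rem:cost}
Apart from gradients, the algorithm uses $\mathcal O(nd\ell)$ arithmetic operations, at most $n$ evaluations of $\Fly$, and $\mathcal O(\ell^3)$ uniform draws from $\WW$. For a ball, the reflected path is planar with equal chords. For a box, the coordinates reflect separately. In both cases $\Fly$ has a closed form, and the total cost is $\mathcal O(nd\ell)$ real operations. For a general $\WW$, these two geometric steps do not access the samples, but we do not bound their cost.
\end{remark}

\subsection{Explicit Rates for (Strongly) Convex Losses}
\begin{corollary}\label{cor:rates}
Grant Assumptions~\ref{ass:base} and~\ref{ass:loc}. Let $a=\sigma_2/\sqrt n+\sigma_k\gamma^{1-1/k}$ and $b=1/n+\gamma^{2-2/j}$. Then Algorithm~\ref{alg:main} satisfies
\[
\E F(\hat w)-F^*\lesssim\Lambda Da+\Lambda^2BD^2b+2^{-\ell}LD .
\]
If also $F$ is $\mu$-strongly convex and $1152\,\Lambda^2Bb\le\mu$, then
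\[
\E F(\hat w)-F^*\lesssim\Lambda^2a^2/\mu+2^{-\ell}LD .
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:psi}(b,c), $\Psi(t)\le4a+6\sqrt{Bbt}$. Since $D(t)\le D$, the level
\[
\max\{8\Lambda Da,\ 144\Lambda^2BD^2b,\ 2^{-\ell}LD\}
\]
is admissible. In the strongly convex case $D(t)\le\sqrt{8t/\mu}$, so the hypothesis gives $6\Lambda D(t)\sqrt{Bbt}\le t/2$. Thus $\max\{512\Lambda^2a^2/\mu,\ 2^{-\ell}LD\}$ is admissible. Apply Theorem~\ref{thm:main}.
\end{proof}

To recover \eqref{eq:old} up to logarithms, take $B=0$, $L=\wt r_2$ and $\ell=\max\{32,\lceil\log_2n\rceil\}$. The last term is then at most $\wt r_2D/n$. In the strongly convex case, $D\le4L/\mu$, so it is at most $4\wt r_2^2/(\mu n)$.

\section{Concluding Remarks and Open Questions}
We showed that the cost of privacy in heavy-tailed SCO is set by the gradient tails on sublevel sets, and that one linear-time algorithm pays this cost, up to logarithms, without knowing the tails.

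Three gaps remain. First, we did not optimize the factor $\Lambda=\mathcal O(\ell^8)$. When the local and global moments are comparable, the bounds of \cite{lr,alt} have fewer logarithms wherever they apply. Second, Corollary~\ref{cor:lower} matches the whole term $BD^2(1/n+\gamma^{2-2/j})$ only when $\gamma^{2-2/j}\ge1/n$. This always holds for $j=2$, but for larger $j$ we have not shown that the non-private part is necessary. Third, it would be useful to replace reflections by projections for general constraint sets.

\appendix
\section*{Appendix}
We use Freedman's inequality \cite{freedman} in the following form. Let $M_1,\dots,M_m$ be martingale differences with $|M_i|\le b$ and conditional variances at most $v$. Then, with probability at least $1-2e^{-5\ell}$,
\begin{equation}\label{eq:freedman}
\max_{s\le m}\Big|\sum_{i\le s}M_i\Big|\lesssim\sqrt{mv\ell}+b\ell .
\end{equation}

\section{Details and Proofs for Section~\ref{sec:blocks}: Building Blocks}\label{app:blocks}
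\begin{proof}[Proof of Lemma~\ref{lem:psi}]
(a) For the lower bound, use $\E Y\le C+\E(Y-C)_+$. For the upper bound, take $C=0$.

(b) Take $C=\|Y\|_{L^k}\gamma^{-1/k}$. For finite $k$, use $(y-C)_+\le y^k/C^{k-1}$. For $k=\infty$, the middle term vanishes.

(c) Let $C_i$ attain $\psi(Y_i)$. Put $C=C_1+C_2$, $Z=\sum_i\min(Y_i,C_i)$ and $T=\sum_i(Y_i-C_i)_+$. Then $Z\le C$ and $Y\le Z+T$. Hence $(Y-C)_+\le T$ and $\min(Y,C)^2\le Z^2+2CT$. Since $1/n\le\gamma$,
\[
\psi(Y)\le C\gamma+\E T+\frac{\|Z\|_{L^2}}{\sqrt n}+\sqrt{2C\gamma\,\E T}\le2(C\gamma+\E T)+\frac{\|Z\|_{L^2}}{\sqrt n}.
\]
The triangle inequality in $L^2$ finishes the proof.

(d) The bound $C\le n\omega$ follows from $\gamma\ge1/n$. Let $C_0$ attain $\psi(Y)$, and write $a=\E(Y-C_0)_+$ and $b=\sqrt{\E[\min(Y,C_0)^2]/n}$. Then $C_0\le C$ and $a+b\le\omega/2$, so $\E(Y-C)_+\le a\le\omega$. Also,
\[
\E[\min(Y,C)^2]\le nb^2+2Ca\le n(b^2+2\omega a)\le2n\omega(a+b)\le n\omega^2.\qedhere
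\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
We have $h\le11\ell n\gamma\le11\ell n/\Lambda$, so $4h<m$ by \eqref{eq:m}. The sums $S_i$ are nondecreasing in $i$.

\textbf{Privacy:} Replace one sample, and mark the new quantities with primes. Then $y'_{(i)}\le y_{(i+1)}$ for $i<m$, so $S_i'\le S_{i+1}$ for $i<4h$. Hence $Q'\le Q+1$. By symmetry, $Q$ has sensitivity at most $1$.

\textbf{Accuracy:} The hypothesis and Lemma~\ref{lem:psi}(a) imply $\psi_z>0$. Let $\omega=2\psi_z$ and $C=\omega/\gamma$. By Lemma~\ref{lem:psi}(d) and Markov's inequality, $\mathbb P(|y_i|>2C)\le\omega/C=\gamma$. So at most $h$ of the $y_i$ lie outside $[-2C,2C]$, except with probability $(en\gamma/h)^h\le e^{-10\ell}$.

Let $T$ be the sum of all the $y_i$ after clipping to $[-2C,2C]$. On the event above, $S_h$ and $S_{3h}$ contain only values in this interval. Each therefore differs from $T$ by at most $4h\cdot2C\lesssim\ell n\omega$.

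Each clipped value has bias at most $\omega$ and second moment at most $4n\omega^2$. By \eqref{eq:freedman}, except with probability $2e^{-5\ell}$,
\[
|T-m\ip{\nabla F(z)}e|\lesssim m\omega+\sqrt{mn\ell}\,\omega+C\ell\lesssim\ell n\omega .
\]
By \eqref{eq:m}, $\ell n\omega\lesssim m\ell^5\psi_z$. So, for $c_1$ large enough, $S_h$ and $S_{3h}$ both have the sign of $\ip{\nabla F(z)}e$. If this sign is positive, then $Q>3h$. If it is negative, then $Q\le h$. Finally, $h\varepsilon\ge10\ell$, so the Gaussian noise has absolute value less than $h$ except with probability $2e^{-50\ell^2}$. The three failure probabilities sum to at most $e^{-3\ell}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
Assume that $w\ne w'$ and that none of the $2\ell$ tests fails in the sense of Lemma~\ref{lem:sign}. Let $z,z'$ be the final endpoints, and put $\nu=c_1\ell^5/\Lambda$.

Either $z=w$, or the test at $z$ returned $-$. In both cases, convexity gives
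\[
F(z)-F(w)\le\ip{\nabla F(z)}{z-w}\le c_1\ell^5\psi_z\|z-w\| .
\]
Suppose $t:=\gap(z)>\max\{\Delta,\gap(w)\}$. Then $z,w\in\WW_t$, so the right side is at most $c_1\ell^5\Psi(t)D(t)\le\nu t$. We conclude that, in every case,
\[
\gap(z)\le\max\{\Delta,\gap(w)\}/(1-\nu).
\]
Symmetrically, $\gap(z')\le\max\{\Delta,\gap(w')\}/(1-\nu)$. Moreover, $F(z)-F(z')\le4^{-\ell}LD\le2^{-\ell}\Delta$. The lemma follows, because $(1-\nu)^{-1}+2^{-\ell}\le\lambda$ when $c_0$ is large and $\ell\ge32$.
\end{proof}

\section{Details and Proofs for Section~\ref{sec:lower}: Lower Bounds}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\WW$ be a ball of diameter $R=\bar D(t_0)$, and let $\mathcal V$ be a maximal $R/32$-separated subset of $\WW$. Comparing volumes gives $|\mathcal V|\ge16^d$. The sample space is $\mathcal V\cup\{\perp\}$. With $q$ as in the definition of regularity, set
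\[
h_v(w)=4t_0\Big(\frac{\|w-v\|}R\Big)^q,\qquad f(w,v)=\frac{h_v(w)}\gamma,\qquad f(w,\perp)=0,
\]
and take $\nabla h_v(v)=0$. Under $\DD_v$, a sample equals $v$ with probability $\gamma$ and $\perp$ otherwise. Thus $F=h_v$ and $F^*=0$.

1. Put $r=\min\{1,t/t_0\}$. Every $w\in\WW_t$ satisfies $\|w-v\|\le R\min\{1,(t/4t_0)^{1/q}\}$. Since $4^{1/q}\ge2$, regularity gives $D(t)\le Rr^{1/q}\le\bar D(t)$. For $w\in\WW_t$, it also gives
\[
\|\nabla h_v(w)\|\le\frac{8t_0}R\,r^{1-1/q}\le\bar\Psi(t_0)\,r^{1-1/q}\le\bar\Psi(t).
\]
The $L^k$ norm of $\|\nabla f(w,x)\|$ equals $\gamma^{1/k-1}\|\nabla h_v(w)\|$, which proves the moment bound. The case $k=1$ and Lemma~\ref{lem:psi}(a) give $\Psi(t)\le\bar\Psi(t)$.

2. Draw $v$ uniformly from $\mathcal V$ and $X\sim\DD_v^n$. The data set $X$ differs from $(\perp,\dots,\perp)$ in $N\sim\mathrm{Bin}(n,\gamma)$ entries. By group privacy and $n\gamma\ge1$, the mutual information satisfies
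\[
I(v;\Al(X))\le\E\,\mathrm{KL}\big(\Al(X)\,\|\,\Al(\perp,\dots,\perp)\big)\le\frac{\varepsilon^2}2\E N^2\le\varepsilon^2n^2\gamma^2=d .
\]
By Fano's inequality, the point of $\mathcal V$ nearest to $\Al(X)$ differs from $v$ with probability at least $1-\frac{d+\ln2}{d\ln16}\ge\frac13$. In that case $\|\Al(X)-v\|\ge R/64$, so $h_v(\Al(X))\ge t_0/1024$. The excess risk averaged over $v$ is therefore at least $t_0/3072$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Use the construction above with $q=2$ and $\bar\Psi(t)=\sqrt{Bt}\,\gamma^{1-1/j}$. Part 1, with $k=j$ and $t=\gap(w)$, gives Assumption~\ref{ass:loc} with $Y_1=0$; at $w=v$ all gradients vanish.

For the first claim, take $\bar D\equiv D$ and $t_0=BD^2\gamma^{2-2/j}/64$. For the second, take $\bar D(t)=\sqrt{8t/\mu}$ and $t_0=\mu D^2/8$. The hypothesis gives $\bar D(t_0)\bar\Psi(t_0)\ge8t_0$, and $h_v(w)=\frac\mu2\|w-v\|^2$.
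\end{proof}

\section{Details and Proofs for Section~\ref{sec:alg}: Linear-Time Algorithm}\label{app:descend}
\subsection{Volume Preservation and Kinetic Energy}
The following fact about billiards is classical. We include the argument because $\partial\WW$ need not be smooth.

\begin{lemma}\label{lem:fly}
For almost every $(w,u)\in\WW\times\R^d$, the reflected path is defined for all time. It has finitely many reflections in each bounded time interval, all at points with a unique outer normal. For each $\theta\ge0$, the map $\Fly_\theta$ preserves Lebesgue measure.
\end{lemma}
\begin{proof}
Speed is conserved, so we may restrict to $0<\|u\|\le M$. Almost every $z\in\partial\WW$ has a unique outer unit normal $\mathbf n(z)$. Give the set of inward pairs $(z,u)$ the finite measure $\pi=|\ip u{\mathbf n(z)}|\,dS(z)\,du$, where $dS$ is surface measure.

Fix $u$ and project $\WW$ onto $u^\perp$. On both the entry side and the exit side, this projection carries $|\ip u{\mathbf n}|\,dS$ to $\|u\|$ times Lebesgue measure on the image of $\WW$. Hence following a chord preserves this measure, and almost every chord has positive duration $r(z,u)$ and unique normals at both ends. For fixed $z$, reflection is an orthogonal map of $u$ that preserves $|\ip u{\mathbf n(z)}|$. So the map $T$ that follows a chord and then reflects is invertible almost everywhere and preserves $\pi$.

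By Poincar\'e recurrence, $\sum_{i\ge0}r\circ T^i=\infty$ almost everywhere. Finally, the map $(z,u,a)\mapsto(z+au,u)$, for $0\le a<r(z,u)$, carries $\pi\times da$ to Lebesgue measure. In these coordinates $\Fly$ is the suspension flow of $T$ under $r$, which preserves $\pi\times da$.
\end{proof}

On the exceptional null set, we define $\Fly_\theta$ to be the identity. Using the values of the $v_I$ after step $s$, define the total and the active kinetic energy by
\[
E_s=\frac1{2\eta}\sum_I\|v_I\|^2,\qquad A_s=\frac1{2\eta}\sum_{I\ni s+1}\|v_I\|^2\quad(s<m),\qquad A_m=\frac{\|v_{[m]}\|^2}{2\eta}.
\]

\begin{lemma}\label{lem:energy}
For every $s\in[m]$,
\begin{equation}\label{eq:kin}
E_s-E_{s-1}=-\ip{g_s}{u_s'}+\tfrac12K\eta\|g_s\|^2 .
\end{equation}
Moreover, with probability at least $1-(m+1)e^{-4\ell}$,
\begin{equation}\label{eq:heat}
E_0-E_s+\tfrac12A_s\le6\ell\tau d\qquad\text{for all }0\le s\le m .
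\end{equation}
\end{lemma}
\begin{proof}
Split step $s$ into two parts. The \textit{flight} moves the position and adds $(u_s'-u_s)/K$ to each $v_I$ with $I\ni s$. The \textit{kick} then subtracts $\eta g_s$ from each of these vectors.

Write $u=\sum_{I\ni s}v_I$. Then
\begin{equation}\label{eq:split}
\sum_{I\ni s}\|v_I\|^2=\frac{\|u\|^2}K+\sum_{I\ni s}\Big\|v_I-\frac uK\Big\|^2 .
\end{equation}
The flight applies $\Fly_{\theta_s}$ to the pair (position, $u$) and fixes every $v_I-u/K$. It therefore preserves \eqref{eq:split}. After the flight $u=u_s'$, and expanding the squares in the kick gives \eqref{eq:kin}.

Now condition on the samples and on all the $\theta_s$. These are independent of the initial state $(w_0,(\xi_I)_I)$. By Lemma~\ref{lem:fly}, each flight preserves Lebesgue measure on the state space $\WW\times(\R^d)^{2m-1}$. Each kick translates the velocities by a measurable function of the position, so it also preserves this measure, by Fubini's theorem. Hence the map $\Phi_s$ from the initial state to the state after step $s$ preserves measure. In particular, the state always has a density, so the null set of Lemma~\ref{lem:fly} is almost surely avoided.

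The initial state has density at most $4^{\ell d}e^{-E_0/\tau}/(Z\operatorname{vol}\WW)$, where $Z$ is the Gaussian normalizing constant. Write $E_s-A_s/2=H\circ\Phi_s$. Here $H$ is the total kinetic energy with the weights of at most $K$ of the vectors halved. Then
\[
\E\,e^{(E_0-E_s+A_s/2)/\tau}\le\frac{4^{\ell d}}{Z\operatorname{vol}\WW}\int e^{-H\circ\Phi_s/\tau}=\frac{4^{\ell d}}{Z\operatorname{vol}\WW}\int e^{-H/\tau}\le4^{\ell d}\,2^{Kd/2}\le e^{2\ell d}.
\]
Markov's inequality and a union bound over $s$ give \eqref{eq:heat}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:descend}}
\begin{proof}
\textbf{Privacy:} Fix $y$ and all the $\theta_s$, which are independent of the data. Suppose a dyadic interval $I$ is the right half of its parent. Let $I^-$ be the left half, let $p_I\le\ell$ be the number of dyadic intervals that strictly contain $I$, and set
\[
Z_I=\xi_I-\eta\,p_I\sum_{i\in I^-}g_i .
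\]
For every other dyadic interval, set $Z_I=\xi_I$. Regard $Z_I$ as released just before the first step in $I$.

For a dyadic interval $J\ni s$, the set $\{i\in J:i<s\}$ is the disjoint union of the sets $I^-$ over right halves $I$ with $s\in I\subsetneq J$. Summing over $J$ gives
\[
u_s=\sum_{I\ni s}Z_I+\frac1K\sum_{J\ni s}\ \sum_{i\in J,\,i<s}(u_i'-u_i).
\]
By induction, $u_s$, $w_s$ and $u_s'$ are functions of the releases made before step $s$. Given the earlier releases, $Z_I$ is therefore a Gaussian mechanism. Its sensitivity to $x_i$ is at most $2\eta\ell C$ if $i\in I^-$, and zero otherwise. Each $i$ lies in at most $\ell$ sets $I^-$. So the zCDP parameter of the transcript is at most
\[
\ell\cdot\frac{(2\eta\ell C)^2}{2\eta\tau}=\frac{\varepsilon^2}2 .
\]
The output is a function of the transcript.

\medskip\noindent\textbf{Excess risk:} Admissibility and $R\le2D(3t)$ give $2\Psi(3t)\le\omega$. By Lemma~\ref{lem:psi}(d), $C\le n\omega$, and every $z\in\WW_{3t}$ satisfies
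\begin{equation}\label{eq:local}
\|\E\,\Pi_C\nabla f(z,x)-\nabla F(z)\|\le\omega,\qquad\E\|\Pi_C\nabla f(z,x)\|^2\le n\omega^2,\qquad\|\nabla F(z)\|\le2\sqrt n\,\omega .
\end{equation}
Put $U=\sqrt{8\ell\eta t}$ and $\bar\theta=5\ell$. The parameter choices and \eqref{eq:m} give
\begin{equation}\label{eq:sizes}
n\omega U\lesssim\frac{\ell^{9/2}t}\Lambda,\qquad\tau d=4\ell^3\eta n^2\omega^2\lesssim\frac{\ell^{11}t}{\Lambda^2},\qquad n\omega R\lesssim\frac{\ell^4mt}\Lambda .
\end{equation}

\noindent\textbf{Step One:} \textit{Concentration on safe steps.}
Let $\mathcal F_s$ be generated by $y$, all the $\xi_I$, and $(\theta_i,x_i)_{i\le s}$. Call step $s$ \textit{safe} if
\[
\gap(w_{s-1})+\tfrac12A_{s-1}\le2t .
\]
Let $\chi_s$ be the indicator of this event, which is $\mathcal F_{s-1}$-measurable. Let $\chi_s'=\chi_s\mathbf 1\{\theta_s<\bar\theta\}$.

Write $(w(a),u(a))=\Fly_a(w_{s-1},u_s)$ and $\phi_s(a)=F(w(a))$. The function $\phi_s$ is Lipschitz, and it is convex between reflections. Hence $\phi_s'(a)=\ip{\nabla F(w(a))}{u(a)}$ for almost every $a$.

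On a safe step, $A_{s-1}\le4t$, so the speed is $\|u_s\|\le\sqrt{2\eta KA_{s-1}}\le U$. By \eqref{eq:local}, $|\phi_s'|\le2\sqrt n\,\omega U$ as long as the path is in $\WW_{3t}$. The path starts in $\WW_{2t}$, and $2\sqrt n\,\omega U\bar\theta<t$ by \eqref{eq:sizes}. So it stays in $\WW_{3t}$ up to time $\bar\theta$. In particular, $\chi_s'=1$ implies $w_s\in\WW_{3t}$.

Since $\theta_s$ is exponential,
\[
\E\big[\phi_s(\theta_s\wedge\bar\theta)-\phi_s(0)\mid\mathcal F_{s-1}\big]=\int_0^{\bar\theta}\phi_s'(a)e^{-a}\,da=\E\big[\mathbf 1\{\theta_s<\bar\theta\}\ip{\nabla F(w_s)}{u_s'}\mid\mathcal F_{s-1}\big].
\]
We now apply \eqref{eq:freedman} five times to get the following bounds for all $s\le m$:
\begin{align}
\sum_{i\le s}\Big[\chi_i\big(\phi_i(\theta_i\wedge\bar\theta)-\phi_i(0)\big)-\chi_i'\ip{\nabla F(w_i)}{u_i'}\Big]&\lesssim\ell^{3/2}n\omega U,\label{eq:c1}\\
\Big|\sum_{i\le s}\chi_i'\ip{g_i-\nabla F(w_i)}{e_i}\Big|&\lesssim\ell n\omega,\label{eq:c2}\\
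\sum_{i\le s}\chi_i'\|g_i\|^2&\lesssim\ell n^2\omega^2,\label{eq:c3}\\
\sum_{i\le s}\chi_i\big((\theta_i\wedge\bar\theta)-1\big)A_{i-1}&\lesssim\ell^{3/2}\sqrt m\,t .\label{eq:c4}
\end{align}
Here \eqref{eq:c2} is asserted both for $e_i=u_i'/U$ and for $e_i=(w_i-\ws)/R$. The hypotheses of \eqref{eq:freedman} are checked as follows, using $\ell\le m\le n$.
\begin{itemize}
\item In \eqref{eq:c1}, the terms are martingale differences of size $\mathcal O(\ell\sqrt n\,\omega U)$.
\item In \eqref{eq:c2}, $\chi_i'e_i$ has norm at most $1$ and is determined before $x_i$ is used. By \eqref{eq:local}, each term has conditional mean at most $\omega$ in absolute value. After centering, it is bounded by $2C\le2n\omega$ and has conditional variance at most $n\omega^2$.
\item In \eqref{eq:c3}, each term is at most $n^2\omega^2$. Its conditional mean is at most $n\omega^2$, so its conditional variance is at most $n^3\omega^4$.
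\item In \eqref{eq:c4}, the terms have nonpositive conditional mean and size $\mathcal O(\ell t)$.
\end{itemize}
Let $\mathcal G$ be the event that \eqref{eq:heat} and \eqref{eq:c1}--\eqref{eq:c4} hold and that $\theta_s<\bar\theta$ for all $s$. Since $m\le2^\ell$, its complement has probability at most $(m+1)e^{-4\ell}+(m+10)e^{-5\ell}\le e^{-3\ell}$. We work on $\mathcal G$ from now on.

\medskip\noindent\textbf{Step Two:} \textit{Every step is safe, and}
\begin{equation}\label{eq:conf}
\gap(w_s)+\tfrac12A_s\le t^+:=\Big(1+\frac1{4\ell}\Big)t\qquad\text{for all }0\le s\le m .
\end{equation}
Suppose steps $1,\dots,s$ are safe, which is vacuous for $s=0$. Then $\chi_i=\chi_i'=1$ for $i\le s$. By \eqref{eq:kin} and \eqref{eq:c1}--\eqref{eq:c3},
\[
F(w_s)-F(w_0)+E_s-E_0\lesssim\ell^{3/2}n\omega U+\ell^2\eta n^2\omega^2 .
\]
Also, $\gap(w_0)\le t+4^{-\ell}LD\le(1+2^{-\ell})t$. Adding \eqref{eq:heat} and using \eqref{eq:sizes}, we get
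\[
\gap(w_s)+\tfrac12A_s\le t\Big(1+2^{-\ell}+\mathcal O\Big(\frac{\ell^6}\Lambda+\frac{\ell^{12}}{\Lambda^2}\Big)\Big)\le t^+
\]
for $c_0$ large enough. Since $t^+\le2t$, step $s+1$ is safe if $s<m$. This proves \eqref{eq:conf} by induction, and with it the first claimed inequality.

\medskip\noindent\textbf{Step Three:} \textit{The average makes progress.}
Let $V_s=\ip{w_s-\ws}{v_{[m]}}/\eta$, evaluated after step $s$. By \eqref{eq:conf}, $\|w_s-\ws\|\le R$ and $\|v_{[m]}\|^2\le2\eta A_s\le8\eta t$. Hence
\[
|V_s|\le R\sqrt{8t/\eta}\le0.03\,mt .
\]
During flight $s$, let $v(a)=v_{[m]}+(u(a)-u_s)/K$, where $v_{[m]}$ denotes the value before the flight. By \eqref{eq:split}, $\|v(a)\|^2\le2\eta A_{s-1}$ and $\|u(a)\|^2\le2\eta KA_{s-1}$. So, between reflections,
\[
\frac d{da}\ip{w(a)-\ws}{v(a)}=\ip{u(a)}{v(a)}\le2\eta\sqrt K\,A_{s-1}.
\]
A reflection at $z$ subtracts from $v(a)$ a nonnegative multiple of the outer normal $\mathbf n(z)$. Since $\ip{z-\ws}{\mathbf n(z)}\ge0$, it cannot increase the inner product. Including the kick,
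\[
V_s-V_{s-1}\le2\sqrt K\,\theta_sA_{s-1}-\ip{g_s}{w_s-\ws}.
\]
Sum over $s$, and use $\gap(w_s)\le\ip{\nabla F(w_s)}{w_s-\ws}$ together with \eqref{eq:c2}, \eqref{eq:c4} and $A_0\le4t$. This gives
\[
\sum_{s=1}^m\gap(w_s)\le2\sqrt K\sum_{s=1}^mA_s+0.06\,mt+\mathcal O\big(\ell^2\sqrt m\,t+\ell n\omega R\big)\le2\sqrt K\sum_{s=1}^mA_s+\frac{mt}4 .
\]
The last inequality holds for $c_0$ large enough, by \eqref{eq:m} and \eqref{eq:sizes}.

Let $G=\frac1m\sum_{s=1}^m\gap(w_s)$. By \eqref{eq:conf}, $0\le A_s\le2(t^+-\gap(w_s))$. Since $4\sqrt K\le\ell$, we obtain $G\le\ell(t^+-G)+t/4$. Rearranging,
\[
G\le\frac{\ell+1/2}{\ell+1}\,t\le\Big(1-\frac1{3\ell}\Big)t .
\]
Jensen's inequality gives the second claimed inequality.
\end{proof}

\end{document}
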